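\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\lit}{\mathcal{L}}
\newcommand{\rules}{\mathcal{R}}
\newcommand{\asm}{\mathcal{A}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\sw}{\mathit{sw}}
\newcommand{\psw}{\mathit{psw}}
\newcommand{\bn}{\mathit{bn}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}

\title{Splitting Width: An Obstruction Theorem and Conditional Dichotomies for Flat Assumption-Based Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

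\begin{document}
\maketitle

\begin{abstract}
Splitting evaluates an assumption-based argumentation framework (ABAF) piece by piece along its dependency graph. We ask which dependency structures this makes tractable, and whether another method could do better. We consider flat ABAFs whose sentences form modules of size at most $b$, connected according to a rooted digraph, and introduce the \emph{splitting width} $w$ of that digraph. Our main result is an unconditional obstruction theorem: every rooted digraph of width $w\geq 1$ can host, with modules of \emph{constant} size, the 3-colouring problem on $w^{\Omega(1)}$ vertices. Together with a fixed-parameter algorithm, this classifies classes of rooted digraphs. Under the non-uniform Exponential Time Hypothesis, credulous reasoning with modules of a sufficiently large constant size takes quasi-polynomial time if and only if the width is polylogarithmic. Under $\mathrm{FPT}\neq\mathrm{W[1]}$, for recursively enumerable classes and ABAFs without circular rules, it takes time polynomial in the input size and $2^b$ if and only if the width is bounded. Sceptical preferred reasoning obeys the same two dichotomies, with logarithmic modules in place of constant ones, for a second width that forbids cutting a strongly connected component.
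\end{abstract}

\section{Introduction}

Assumption-Based Argumentation (ABA)~\cite{BDKT97} represents a debate by inference rules and defeasible assumptions. Reasoning is hard already for flat frameworks: credulous acceptance is NP-complete under admissible and stable semantics, and sceptical acceptance is $\Pi^P_2$-complete under preferred semantics~\cite{DNT02}.

A classical response is \emph{splitting}~\cite{LT94,Baumann11}, in which one part of a knowledge base is evaluated first and the result is propagated to the rest. Buraglio, Dvo\v{r}\'ak and Woltran~\cite{BDW26} developed this method for ABA knowledge bases. For stable semantics, following~\cite{BBDW12}, they also gave a \emph{parametrised} version, in which the status of a few assumptions is guessed so that the cut may cross cycles. Both kinds of cut are found in the dependency graph alone.

These results show that splitting is correct. They leave open how much it can achieve, and whether a dependency graph that resists splitting might be easy for some other reason. For constraint satisfaction the analogous question has a well-known answer: under standard hypotheses, small treewidth is the only property of the constraint graph that gives tractability~\cite{GSS01,Grohe07,Marx10}. That answer fails for argumentation, where an acyclic dependency graph is easy whatever its treewidth. The usual directed width measures fail in the opposite direction, since reasoning stays hard when they are bounded~\cite{DPW12}.

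We show that the right measure comes from splitting itself. Guessing the values of some sentences determines an acyclic bottom part, which may be arbitrarily large. A digraph has small \emph{splitting width} if it can be cut up recursively along bottoms that need few guesses. We prove that \emph{every} digraph of large splitting width contains a structure on which hard instances can be built. The difficulty is that a sentence can take part in a free choice only if a cycle feeds it. Connecting two distant sentences may therefore require arbitrarily many cycles, and these must be shared among all connections with an overlap that does not grow with the graph.

Our results concern flat frameworks made of modules of at most $b$ sentences, whose dependencies follow a rooted digraph called the \emph{shape}. The contributions are as follows.
\begin{itemize}
\item We define splitting width, and a \emph{proper} variant in which no strongly connected component is cut (Section~\ref{sec:width}).
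\item We show that credulous reasoning is fixed-parameter tractable in the splitting width of the dependency graph, and sceptical preferred reasoning in the proper variant (Sections~\ref{sec:alg} and~\ref{sec:compute}).
\item We prove the obstruction theorem (Section~\ref{sec:obstruction}). A digraph of width $w$ admits an embedding of a clique on $w^{\Omega(1)}$ vertices with constant congestion. It also admits embeddings of all degree-four graphs on $w$ vertices with congestion polylogarithmic in $w$. Neither bound depends on the size of the digraph.
\item We derive two dichotomies (Section~\ref{sec:dich}). One is for modules of constant size, or logarithmic size in the sceptical preferred case, and assumes the non-uniform Exponential Time Hypothesis (ETH). The other is for growing modules without circular rules and assumes $\mathrm{FPT}\neq\mathrm{W[1]}$. We also obtain conditional lower bounds that match the exponent of our algorithms up to polylogarithmic factors, for modules of size at least polylogarithmic in $w$.
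\item We discuss related work in Section~\ref{sec:related} and open questions in Section~\ref{sec:conc}.
\end{itemize}

\section{Preliminaries}\label{sec:prel}

To avoid small cases we write $\log x$ for $\log_2(x+2)$. Digraphs are finite and may have loops, which count as cycles. A \emph{feedback set} is a vertex set meeting every cycle. We abbreviate strongly connected component to SCC. For a vertex set $K$, the set $\In[K]$ consists of $K$ and all its in-neighbours, and $\In[v]=\In[\{v\}]$. The \emph{congestion} of a family of vertex sets is the largest number of members, counted with repetition, that contain one vertex.

\paragraph{Assumption-Based Argumentation}
An ABAF $D=(\lit,\rules,\asm,\overline{\phantom{a}})$ has a finite set $\lit$ of sentences, a set $\rules$ of rules $p\gets B$ with $p\in\lit$ and $B\subseteq\lit$, a set $\asm\subseteq\lit$ of assumptions, and a contrary $\overline a\in\lit$ for each $a\in\asm$. All our ABAFs are \emph{flat}: no assumption is the head of a rule. For $E\subseteq\asm$, let $\Th(E)$ be the least superset of $E$ closed under the rules, and let $E^+=\{a\in\asm\mid\overline a\in\Th(E)\}$.

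The set $E$ \emph{attacks} every set that meets $E^+$, and \emph{defends} $a$ if it attacks every set that attacks $\{a\}$. It is \emph{conflict-free} if $E\cap E^+=\emptyset$, and \emph{admissible} if it also defends all its members. An admissible set is \emph{complete} if it contains every assumption it defends, \emph{preferred} if it is a maximal admissible set, and \emph{stable} if $E\cup E^+=\asm$. The preferred extensions are exactly the maximal complete ones, and stable extensions are preferred.

A sentence is \emph{credulously} (\emph{sceptically}) accepted if it lies in $\Th(E)$ for some (every) extension $E$. The \emph{basic tasks} are credulous acceptance under admissible, complete, preferred and stable semantics, and sceptical acceptance under stable semantics. The first three coincide.

\paragraph{Dependency Graphs and Shapes}
The \emph{dependency graph} $G_D$ has vertex set $\lit$, an arc from each body sentence of a rule to its head, and an arc $\overline a\to a$ for each assumption. Unlike~\cite{BDW26}, we omit the arc $a\to\overline a$, which would put every assumption on a cycle. We call $D$ \emph{tight} if the arcs coming from rules form no cycle.

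\begin{definition}
Let $G=(V,A)$ be a digraph. An ABAF $D$ has \emph{shape} $G$ and \emph{module size} $b$ if $\lit$ is partitioned into sets $M_v$ $(v\in V)$ of size at most $b$ such that
\begin{itemize}
\item an arc of $G_D$ from $M_u$ to $M_v$ with $u\neq v$ occurs only if $u\to v$ in $G$;
\item $M_v$ contains a cycle of $G_D$ only if $v$ has a loop.
\end{itemize}
We call $G$ \emph{rooted} if some vertex $v^*$ is reachable from every vertex.
\end{definition}

For example, a module may collect the ground atoms of one predicate. Rootedness says that every module can influence a query placed in $M_{v^*}$. An \emph{instance} consists of $D$, a query sentence, $G$ and the partition. Its size is denoted by $n$.

\paragraph{Brambles}
A \emph{bramble} in a digraph $H$ is a family of non-empty strongly connected vertex sets, any two of which intersect or are joined by arcs in both directions. A \emph{cover} is a vertex set meeting all members. The \emph{bramble number} $\bn(H)$ is the maximum, over all brambles, of the size of a smallest cover. Directed treewidth is at least $\bn(H)-1$~\cite{JRST01,Reed99}. The next theorem was proved for directed treewidth, with the bound $O(s^{48}\log^{13}s)$, and so holds in the following form.

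\begin{theorem}[\cite{MPRS22}]\label{thm:mprs}
There is a constant $c$ such that every digraph $H$ with $\bn(H)\geq c\,s^{49}$ has a bramble with $s$ members and congestion at most $8$.
\end{theorem}

\paragraph{Complexity Hypotheses}
By sparsification~\cite{IPZ01} and the standard linear-size reductions, ETH gives a $\delta>0$ such that 3-colourability of $N$-vertex graphs of maximum degree four cannot be decided in time $O(2^{\delta N})$. By \emph{non-uniform ETH} we mean that, for some $\delta>0$ and all sufficiently large $N$, this problem requires Boolean circuits of size $2^{\delta N}$.

\section{Splitting Width}\label{sec:width}

Let $G=(V,A)$ be a digraph and $C\subseteq V$. Let $\cl{C}$ be the least superset of $C$ that contains a vertex whenever it contains all its in-neighbours. The set $\cl{C}\setminus C$ is acyclic and depends on nothing outside $\cl{C}$. It thus plays the role of the bottom of a parametrised splitting, with $C$ in the role of the guessed assumptions. We allow derived sentences to be guessed as well.

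A \emph{contact graph} for $G$ is an undirected graph $U$ on $V$ in which the two ends of every non-loop arc are adjacent. We use two contact graphs. In $U_1(G)$, distinct vertices are adjacent if they lie in a common set $\In[v]$. In $U_2(G)$, they are adjacent if they lie in a common set $\In[K]$, where $K$ is an SCC.

\begin{definition}
A \emph{decomposition} of $(G,U)$ is a tree whose nodes $\tau$ carry a \emph{bag} $B_\tau\subseteq V$ and a set $C_\tau\subseteq V$ such that
\begin{itemize}
\item the bags containing any given vertex form a non-empty subtree;
\item every edge of $U$ lies in a bag;
\item $B_\tau\subseteq\cl{C_\tau}$ for every $\tau$.
\end{itemize}
Its \emph{width} is $\max_\tau|C_\tau|$, and the width of $(G,U)$ is the least width of a decomposition. The \emph{splitting width} $\sw(G)$ is the width of $(G,U_1(G))$. The \emph{proper splitting width} $\psw(G)$ is the width of $(G,U_2(G))$.
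\end{definition}

The bags form a tree decomposition of $U$, so every clique of $U$ lies in a bag. In particular, a decomposition for $U_2(G)$ keeps each SCC in one bag. Clearly $\sw(G)\leq\psw(G)$, and both are at most the size of any feedback set.

\begin{example}\label{ex:chain}
Take vertices $v_1,\dots,v_m$ whose only incoming arcs are loops. Add acyclic graphs $R_i$ that receive arcs only from $v_i$, and acyclic graphs $Q_i$ that receive arcs only from $R_i\cup R_{i+1}$. The bags $\{v_i,v_{i+1}\}\cup R_i\cup R_{i+1}\cup Q_i$, arranged in a path, show that $\psw\leq 2$. Yet every feedback set has at least $m$ vertices, and the treewidth can be arbitrarily large.
\end{example}

\begin{example}\label{ex:path}
If every vertex has a loop, then $\cl{C}=C$, and the width of $(G,U)$ is the treewidth of $U$ plus one. A path on $m\geq3$ vertices, with loops and with arcs in both directions, has $\sw=3$ and $\psw=m$.
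\end{example}

We now describe what is left after a guess.

\begin{definition}
A set $Z\subseteq V$ is \emph{live} if each of its vertices has an in-neighbour in $Z$. A \emph{channel} of $(G,U)$ is a non-empty live set that is connected in $U$.
\end{definition}

Every cycle is a channel, and every non-empty live set contains a cycle.

\begin{observation}\label{obs:live}
The largest live set avoiding $C$ is $V\setminus\cl{C}$. The maximal channels avoiding $C$ are the components of $U-\cl{C}$. Every cycle that meets $\cl{C}$ meets $C$.
\end{observation}
\begin{proof}
A set is live exactly when its complement is closed under the rule defining $\cl{\cdot}$. This gives the first and third claims. Each component of a live set in $U$ is live, because in-neighbours are equal or adjacent in $U$. This gives the second.
\end{proof}

\begin{observation}\label{obs:lift}
Let $D$ have shape $G$ and module size $b$, and let $i\in\{1,2\}$. Replacing vertices by modules turns a decomposition of $(G,U_i(G))$ of width $w$ into one of $(G_D,U_i(G_D))$ of width at most $bw$.
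\end{observation}
\begin{proof}
Every SCC of $G_D$ lies within the modules of one SCC of $G$. Hence edges of $U_i(G_D)$ project to equal or adjacent vertices of $U_i(G)$. A live set $Z$ of $G_D$ projects to a live set of $G$, since a non-empty $Z\cap M_v$ either contains a cycle or has an in-neighbour in $Z\setminus M_v$. So if $Z$ avoids the modules of $C_\tau$, it avoids the modules of $\cl{C_\tau}$. Apply Observation~\ref{obs:live}.
\end{proof}

\section{Reasoning by Recursive Splitting}\label{sec:alg}

We propagate guesses through the usual three-valued labellings (see~\cite{CS17}). A \emph{solution} of $D$ is a map $\lambda:\lit\to\{0,\frac12,1\}$ satisfying
\begin{equation}\label{eq:lab}
\lambda(a)=1-\lambda(\overline a)\quad(a\in\asm),\qquad
\lambda(p)=\max_{(p\gets B)\in\rules}\ \min_{q\in B}\lambda(q)\quad(p\notin\asm),
\end{equation}
where $\max\emptyset=0$ and $\min\emptyset=1$. It is \emph{founded} if, for $j\in\{\frac12,1\}$, every sentence of value at least $j$ is derivable from the assumptions of value at least $j$.

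Founded solutions correspond bijectively to complete extensions. Indeed, let $E$ and $P$ be the sets of assumptions of value $1$ and of value at least $\frac12$. The second equation and foundedness together say that the two level sets of $\lambda$ are $\Th(E)$ and $\Th(P)$. The first equation then says that $P=\asm\setminus E^+$ and $E=\asm\setminus P^+$. Here $\asm\setminus P^+$ is the set defended by $E$, and $E\subseteq P$ expresses conflict-freeness. Stable extensions correspond to founded solutions without the value $\frac12$.

Let $K$ be an SCC of $G_D$. A labelling of $\In[K]$ is \emph{complete at $K$} if it satisfies~\eqref{eq:lab} on $K$ and the following holds for $j\in\{\frac12,1\}$: every sentence of $K$ of value at least $j$ is derivable, by rules with heads in $K$, from the members of $(\In[K]\setminus K)\cup(K\cap\asm)$ of value at least $j$. It is \emph{preferred at $K$} if, moreover, no labelling that is complete at $K$ and agrees with it outside $K$ gives value $1$ to a strictly larger set of assumptions. The next lemma is a labelling form of the known splitting and SCC-recursiveness properties~\cite{BDW26,BRTT25}.

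\begin{lemma}\label{lem:scc}
A labelling of $\lit$ belongs to a complete (preferred) extension if and only if it is complete (preferred) at every SCC.
\end{lemma}
\begin{proof}
For complete extensions, truncate derivations at the boundary of each SCC in one direction, and compose them in topological order in the other.

Let $E$ be complete, with labelling $\lambda$. For an SCC $K$, let $S_K$ be the set of sentences from which $K$ is reachable. The values of $\lambda$ on $S_K$ depend only on $E\cap S_K$. Suppose that $E'\supsetneq E$ is complete, and let $K$ be a topologically first SCC on which the two labellings differ. Then $E'\cap K\supsetneq E\cap K$, so $\lambda$ is not preferred at $K$.

Conversely, let $\mu$ witness that $\lambda$ is not preferred at $K$. Combining $\mu$ on $K$ with $\lambda$ on $S_K\setminus K$ gives a complete extension $E'\supsetneq E\cap S_K$ of the sub-framework on $S_K$. Attacks on $S_K$ depend only on assumptions in $S_K$. Thus $E'$ is admissible in $D$, and $E\cup E'$ does not attack $E'$. If $E\cup E'$ attacked $E$, then $E$ would attack $E\cup E'$ and hence itself. So $E\cup E'$ is admissible, and $E$ is not preferred.
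\end{proof}

\begin{theorem}\label{thm:alg}
Let $D$ be a flat ABAF.
\begin{enumerate}
\item Given a decomposition of $(G_D,U_1(G_D))$ of width $k$, the basic tasks can be solved in time $2^{O(k\log k)}|D|^{O(1)}$, and in time $2^{O(k)}|D|^{O(1)}$ if $D$ is tight.
\item Given a decomposition of $(G_D,U_2(G_D))$ of width $k$, sceptical preferred acceptance can be decided in time $2^{O(k)}|D|^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:lab}, the values of a solution on $C_\tau$ determine its values on $\cl{C_\tau}$. We can therefore list at most $3^k$ candidate labellings of $B_\tau$ that include the restrictions of all solutions. Discard the candidates that violate~\eqref{eq:lab} at some $p$ with $\In[p]\subseteq B_\tau$. Every $\In[p]$ lies in a bag, so solutions correspond to selections of one candidate per bag such that adjacent bags agree. One bottom-up pass decides whether such a selection exists. To find a witness or a counterexample, we also filter by the value of the query, and for stable semantics we discard the value $\frac12$.

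(1.) If $D$ is tight, every solution is founded, by induction along the rules, and we are done. Otherwise we first compute a feedback set $F$ with $|F\cap\cl{C_\tau}|\leq k$ for all $\tau$. Start with $F=\lit$. While some $\tau$ violates the bound, replace $F$ by $(F\setminus\cl{C_\tau})\cup C_\tau$. This is a smaller feedback set by Observation~\ref{obs:live}.

Fix a solution $\lambda$ and $j\in\{\frac12,1\}$. A \emph{timing} is a map $\theta:\lit\to[0,\infty]$ with the following properties. It is $\infty$ exactly on the sentences of value below $j$, and it is $0$ on the remaining assumptions. For each remaining non-assumption $p$, put $m(p)=\min_{p\gets B}\max_{q\in B}\theta(q)$. Then $\theta(p)=m(p)$ if $p\notin F$, and $\theta(p)>m(p)$ if $p\in F$.

If a timing exists, choose a minimising rule for each such $p$. The chosen rules form no cycle, since every cycle meets $F$. So $\lambda$ is founded at level $j$. Conversely, let $\lambda$ be founded at level $j$. The cost of a derivation tree from assumptions of value at least $j$ is the largest number of nodes labelled in $F\setminus\asm$ on one of its branches. The least cost of deriving $p$ defines a timing.

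The conditions on $\theta$ at $p$ depend only on the relative order of $0$, $\infty$ and the values on $\In[p]$. Given $\lambda$, the values on $\cl{C_\tau}$ arise by minima and maxima from $0$, $\infty$ and the values on $C_\tau\cup(F\cap\cl{C_\tau})$, a set of size at most $2k$. Hence each bag has $2^{O(k\log k)}$ candidate orders, ties allowed. We add one such order for each $j$ to the candidates and check the conditions locally. Orders that agree on adjacent bags are realised by a single timing, obtained by assigning real values from the root of the tree downwards.

(2.) For each SCC $K$, choose $\tau$ with $\In[K]\subseteq B_\tau$ and discard the candidates that are not preferred at $K$. Every cycle in $K$ meets $C_\tau$. So, once the values outside $K$ are fixed, a labelling satisfying~\eqref{eq:lab} on $K$ is determined by its values on $C_\tau\cap K$. The test thus inspects at most $3^k$ labellings, each in polynomial time. Correctness follows from Lemma~\ref{lem:scc}.
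\end{proof}

\section{Computing the Decomposition}\label{sec:compute}

Fix $G$ and a contact graph $U$. We say that $C$ \emph{balances} $W\subseteq V$ if every channel avoiding $C$ contains at most $\frac23|W|$ vertices of $W$. The following lemma adapts the treewidth recursion of Robertson and Seymour~\cite{RS95}. It is also the first step towards the obstruction theorem.

\begin{lemma}\label{lem:balance}
If every set of at most $3k+3$ vertices is balanced by a set of at most $k$ vertices, then $(G,U)$ has width at most $4k+4$.
\end{lemma}
\begin{proof}
For $R\subseteq V$, let $\partial R$ be the set of $U$-neighbours of $R$ outside $R$. Suppose that $R\neq\emptyset$, that $\partial R\subseteq\cl{W}$ and that $|W|\leq3k+3$. By induction on $|R|$, we build a tree decomposition of $U[R\cup\partial R]$ with $\partial R$ in its root bag, in which every bag lies in $\cl{C}$ for some $C$ of size at most $4k+4$. The case $R=V$, $W=\emptyset$ is the lemma.

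Let $C$ balance $W$, with $|C|\leq k$, and let $C'$ be $C$ together with one vertex of $R$. The root bag is
\[
B=\partial R\cup(R\cap\cl{C'})\subseteq\cl{W\cup C'}.
\]
Each component $R'$ of $U[R\setminus B]$ is smaller than $R$, has $\partial R'\subseteq B$, and lies in one component $K$ of $U-\cl{C}$. Put $W'=C'\cup(W\cap K)$. Then $|W'|\leq(k+1)+(2k+2)$.

We claim that $\partial R'\subseteq\cl{W'}$. Suppose that $v\in\partial R'\setminus\cl{W'}$. Then $v\notin\cl{C'}$, so $v\in K$ and $v\in\partial R\subseteq\cl{W}$. By Observation~\ref{obs:live}, $v$ lies in a channel $Z$ avoiding $W'$. As $Z$ avoids $C$, we have $Z\subseteq K$, and therefore $Z$ avoids $W$. This contradicts $v\in\cl{W}$. We apply the induction hypothesis to each $(R',W')$ and attach the resulting trees to the root.
\end{proof}

\begin{proposition}\label{prop:compute}
If $(G,U)$ has width $k$, a decomposition of width $O(k\log^2k)$ can be computed in time $2^{O(k\log^2k)}|V|^{O(1)}$.
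\end{proposition}
\begin{proof}
We try $k=0,1,\dots$ in turn. By the proof of Lemma~\ref{lem:balance}, it suffices to balance a given $W$ by $O(k\log^2k)$ vertices in time $3^{|W|}|V|^{O(1)}$.

Use linear programming to find a minimum fractional feedback set $x$, that is, non-negative vertex weights of least total that give every cycle weight at least $1$. Then $x(\cl{C})\leq|C|$ for all $C$, because replacing $x$ on $\cl{C}$ by the indicator of $C$ preserves feasibility.

Let $\Out(L)$ be the set of vertices outside $L$ with an in-neighbour in $L$. For disjoint sets $L,R$ with no $U$-edge between them, put
\[
f(L,R)=x(V\setminus(L\cup R))+|\Out(L)|+|\Out(R)|.
\]
In an optimal decomposition, some bag $B_\tau$ leaves at most half of $W$ in each component of $U-B_\tau$. So the components of $U-\cl{C_\tau}$ can be grouped into sets $L,R$ that each contain at most two thirds of $W$. Both $\Out(L)$ and $\Out(R)$ lie in $C_\tau$, whence $f(L,R)\leq3k$.

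We guess $L\cap W$ and $R\cap W$ and minimise $f$. Written as $(L,V\setminus R)$, the feasible pairs are closed under union and intersection, and $f$ is submodular on them. A minimiser can therefore be found in polynomial time~\cite{GLS88}. The digraph $G-(L\cup R)$ then has a fractional feedback set of weight at most $3k$, which can be rounded in polynomial time to a feedback set $F$ of size $O(k\log^2k)$~\cite{Seymour95,ENSS98}. If a channel avoids $F\cup\Out(L)\cup\Out(R)$, its part outside $L\cup R$ is live and acyclic, hence empty. Such a channel lies within $L$ or within $R$, so this set balances $W$.
\end{proof}

Combining this with Theorem~\ref{thm:alg} gives the following.

\begin{corollary}\label{cor:fpt}
The basic tasks can be solved in time $2^{O(k\log^3k)}|D|^{O(1)}$ for $k=\sw(G_D)$. The same holds for sceptical preferred acceptance with $k=\psw(G_D)$.
\end{corollary}

\section{Obstructions to Splitting}\label{sec:obstruction}

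Two vertex sets \emph{touch} if they intersect or are joined by an edge of $U$.

\begin{definition}
An \emph{embedding} of an undirected graph $\Gamma$ into $(G,U)$ assigns a channel $Z_i$ to each vertex $i$ of $\Gamma$ so that adjacent vertices receive touching channels.
\end{definition}

This section proves our main theorem.

\begin{theorem}[Obstruction theorem]\label{thm:obstruction}
There are constants $\varepsilon,c>0$ such that the following hold for every digraph $G$ and contact graph $U$ of width $w\geq1$.
\begin{enumerate}
\item For every $t\leq w^\varepsilon$, the complete graph on $t$ vertices embeds into $(G,U)$ with congestion at most $80$.
\item Every graph with $N$ vertices and maximum degree four embeds into $(G,U)$ with congestion at most $c\,(\log^6w+N\log^{10}w/w)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:mprs} cannot be applied to $G$ itself: an acyclic digraph with loops added has bramble number $1$ and can have any splitting width. We therefore build an auxiliary digraph whose strongly connected sets yield channels. We first need two facts about bramble number.

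The first is a routing lemma, obtained by the cut-matching method as in~\cite{CEP18}. It uses two published results. In the \emph{cut-matching game} on a set of even size $k$, one player repeatedly names a bisection and the other answers with a perfect matching across it. The first player can ensure within $O(\log^2k)$ rounds that the union of the matchings has edge expansion $\Omega(1)$~\cite{KRV09}. Further, if every vertex set $Y$ of a $k$-vertex digraph has $\Omega(\min(|Y|,k-|Y|))$ outgoing arcs, then one can send $1/k$ units of flow between all ordered pairs simultaneously, with load $O(\log k)$ on every arc~\cite{LR99}.

\begin{lemma}\label{lem:route}
Let $k\geq2$ be even and $\bn(H)\geq k$. There is a set $W$ of $k$ vertices such that, for every permutation $\sigma$ of $W$, there are walks from each $u\in W$ to $\sigma(u)$ with congestion $O(\log^3k)$.
\end{lemma}
\begin{proof}
Let $W_0$ be a smallest cover of a bramble attaining $\bn(H)$, and let $W\subseteq W_0$ have size $k$. For each bisection $(W_1,W_2)$ of $W$ there are $k/2$ disjoint paths from $W_1$ to $W_2$. Otherwise, by Menger's theorem, a set $T$ of fewer than $k/2$ vertices meets all such paths. The members of the bramble that avoid $T$ lie in one SCC of $H-T$, and this SCC misses some $W_i$. Then $(W_0\setminus W_i)\cup T$ is a smaller cover, which is impossible.

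Play the cut-matching game on $W$. Answer each bisection by the matching given by disjoint paths from $W_1$ to $W_2$, and also record disjoint paths from $W_2$ to $W_1$. Let $M$ be the digraph on $W$ with one arc for each of these paths. Every vertex of $H$ lies on $O(\log^2k)$ of the paths. In $M$, in-degrees equal out-degrees, so each cut is crossed equally often in both directions. Thus $M$ satisfies the expansion condition of~\cite{LR99}.

Independently for each $u$, route from $u$ to a uniformly random vertex of $M$ and then on to $\sigma(u)$, sampling both paths from the flow. Each arc is used by $O(\log k)$ of these walks in expectation. By Chernoff's bound and a union bound over the $O(k\log^2k)$ arcs, with probability at least $\frac12$ every arc is used by $O(\log k)$ walks. Replace the arcs by their paths in $H$.
\end{proof}

A \emph{$\kappa$-packing} is a family of cycles, repetitions allowed, with congestion at most $\kappa$. Let $\nu_\kappa(H)$ be the largest size of a $\kappa$-packing in $H$. The second fact follows by a halving argument familiar from Erd\H{o}s--P\'osa theorems~\cite{FST11}.

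\begin{lemma}\label{lem:ep}
Let $\nu=\nu_\kappa(H)\geq1$. Suppose that $\bn(H')\leq\gamma\,\nu_\kappa(H')$ for every induced subgraph $H'$ containing a cycle. Then $H$ has a feedback set of size at most $\gamma\nu(1+\log_2\nu)$.
\end{lemma}
\begin{proof}
The strongly connected sets $Y$ with $\nu_\kappa(H[Y])>\nu/2$ intersect pairwise, so they have a cover of size at most $\gamma\nu$. Delete it. The remaining SCCs have packing numbers $\nu_i\leq\nu/2$ with $\sum_i\nu_i\leq\nu$. By induction they have feedback sets of total size at most $\gamma\nu\log_2\nu$.
\end{proof}

We now define the auxiliary digraph. Fix $\kappa\geq1$ and a \emph{maximum} $\kappa$-packing $\mathcal P$ of $G$. Mark one vertex on each cycle of $\mathcal P$, and let $X$ be the set of marked vertices.

\begin{definition}\label{def:double}
The digraph $\widehat G$ has two vertices $v\up$ and $v\dn$ for each $v\in V$, and the arcs
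\begin{itemize}
\item $v\up\to p\up$ and $p\dn\to v\dn$, for each non-loop arc $p\to v$ of $G$;
\item $s\up\to s\dn$, for each $s\in X$;
\item $v\dn\to u\up$, whenever $u$ and $v$ are equal or adjacent in $U$.
\end{itemize}
\end{definition}

A walk in $\widehat G$ climbs against the arcs of $G$ to a marked cycle, descends from it, crosses a contact edge, and climbs again. The next two lemmas show that such walks produce channels, and that large width forces a large bramble of them.

\begin{lemma}\label{lem:project}
To each strongly connected set $Y$ of $\widehat G$ with $|Y|\geq2$ one can assign a channel $Z(Y)$ with the following properties. Sets that intersect or are joined by an arc receive touching channels. A family of congestion $d$ receives channels of congestion at most $(\kappa+2)d$.
\end{lemma}
\begin{proof}
Let $Z(Y)$ consist of all $v$ with $v\up\in Y$ or $v\dn\in Y$, together with every cycle of $\mathcal P$ whose marked vertex $s$ satisfies $s\dn\in Y$. Every arc of $\widehat G$ joins copies of vertices that are equal or adjacent in $U$. This gives both the connectivity of $Z(Y)$ and the claim about touching.

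If $v\dn\in Y$, then $v\dn$ has an in-neighbour in $Y$. If $v\up\in Y$, then $v\up$ has an out-neighbour in $Y$. In either case, that neighbour is a copy of an in-neighbour of $v$ in $G$, or else $v\in X$ and $v\dn\in Y$. In the latter case a cycle through $v$ has been added. So $Z(Y)$ is live.

Finally, $v\in Z(Y)$ requires that $Y$ contain $v\up$, or $v\dn$, or $s\dn$ for the marked vertex $s$ of one of the at most $\kappa$ cycles of $\mathcal P$ through $v$.
\end{proof}

The packing $\mathcal P$ may be much smaller than every feedback set of $G$. The point of the next lemma is that this loss matters only inside a single separator, where the maximality of $\mathcal P$ controls it.

\begin{lemma}\label{lem:transfer}
Suppose that every induced subgraph $H$ of $G$ with $\nu_\kappa(H)\leq\kappa k$ has a feedback set of size at most $h$. If $(G,U)$ has width greater than $4(k+h)+4$, then $\bn(\widehat G)>k$.
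\end{lemma}
\begin{proof}
By Lemma~\ref{lem:balance}, some $W\subseteq V$ is not balanced by any set of at most $k+h$ vertices. The strongly connected sets of $\widehat G$ that contain more than half of $W\up=\{v\up\mid v\in W\}$ form a bramble. We show that no set $T$ of at most $k$ vertices covers it.

Let $T_0\subseteq V$ consist of the vertices with a copy in $T$. Let $S\supseteq T_0$ be the set of vertices of $G$ that are not reachable from $X\setminus T_0$ by a path in $G-T_0$. A cycle of $\mathcal P$ that avoids $T_0$ is reachable from its own marked vertex, and so avoids $S$. Hence at most $\kappa k$ cycles of $\mathcal P$ meet $S$. They can be exchanged for any $\kappa$-packing of $G[S]$. As $\mathcal P$ is maximum, $\nu_\kappa(G[S])\leq\kappa k$. Thus $G[S]$ has a feedback set $F$ of size at most $h$.

Since $T_0\cup F$ does not balance $W$, some channel $Z$ avoids $T_0\cup F$ and contains more than two thirds of $W$. All in-neighbours of a vertex in $S\setminus T_0$ lie in $S$. So $Z\cap S$ is live, and since it avoids $F$, it is empty.

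Each $v\in Z$ is therefore reached from some $s\in X$ by a path in $G-T_0$. This gives a path
\[
v\up\to\dots\to s\up\to s\dn\to\dots\to v\dn
\]
in $\widehat G-T$. We also have the arc $v\dn\to u\up$ for every $U$-neighbour $u\in Z$ of $v$. As $Z$ is connected in $U$, all $v\up$ with $v\in Z$ lie in one SCC of $\widehat G-T$. This SCC is a member of the bramble that avoids $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Since $w\geq1$, the digraph $G$ has a cycle. Assigning this cycle to every vertex proves (1.) for $t=1$, and (2.) when $w$ is bounded by a constant.

(1.) Apply Theorem~\ref{thm:mprs} with $s=9t$ and merge the members in groups of nine. Each union is strongly connected, and it has at least two vertices because no vertex lies in nine members. So there is a constant $c_1$ with the following property:
\begin{quote}
$(*)$ if $\bn(H)\geq c_1t^{49}$, then $H$ has a bramble of congestion at most $8$ with $t$ members, each having at least two vertices.
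\end{quote}
Each such member contains a cycle. Consequently $\bn(H)<c_1(\nu_8(H)+1)^{49}$ for every digraph $H$.

Take $\kappa=8$ and $k=\lceil c_1t^{49}\rceil$. By Lemma~\ref{lem:ep} with $\gamma=O(k^{48})$, the hypothesis of Lemma~\ref{lem:transfer} holds with $h=O(k^{50})$. For a sufficiently small $\varepsilon$, the condition $2\leq t\leq w^\varepsilon$ implies $w>4(k+h)+4$, and hence $\bn(\widehat G)>k$. Apply $(*)$ to $\widehat G$, and then Lemma~\ref{lem:project}. We obtain $t$ pairwise touching channels with congestion at most $(8+2)\cdot8=80$.

(2.) Let $w$ be large. Choose $\kappa=\Theta(\log^3w)$ so that it bounds the congestion in Lemma~\ref{lem:route} for all even sizes up to $w$. Consider a digraph $H$ with $\nu=\nu_\kappa(H)\geq1$ and $2\nu+2\leq w$. If $\bn(H)\geq2\nu+2$, routing an involution without fixed points gives $\nu+1$ closed walks with congestion at most $\kappa$. Each contains a cycle, contradicting the definition of $\nu$. So $\bn(H)\leq3\nu$.

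Choose an even $k=\Theta(w/\log^4w)$ with a sufficiently small implicit constant. Then $2\kappa k+2\leq w$. By Lemma~\ref{lem:ep} with $\gamma=3$, the hypothesis of Lemma~\ref{lem:transfer} holds with $h=O(\kappa k\log w)$, and $4(k+h)+4<w$. Hence $\bn(\widehat G)>k$.

Let $W$ be the set that Lemma~\ref{lem:route} gives in $\widehat G$, and split it into pairs of partners. Map the vertices $i$ of the given graph to vertices $\omega(i)\in W$, with at most $\lceil N/k\rceil$ sharing an image. For each $i$, request a round trip from $\omega(i)$ to its partner, and one from $\omega(i)$ to $\omega(j)$ for each neighbour $j$ of $i$. Every vertex of $W$ starts at most $10\lceil N/k\rceil$ of the requested one-way walks and ends at most as many. By K\H{o}nig's edge-colouring theorem, the requests split into $10\lceil N/k\rceil$ partial permutations. We route each by Lemma~\ref{lem:route}.

Let $Y_i$ be the union of the round trips of $i$. It is strongly connected, has at least two vertices, and meets $Y_j$ for every neighbour $j$. The sets $Y_i$ have congestion $O(\lceil N/k\rceil\log^3w)$. Lemma~\ref{lem:project} multiplies this by $O(\log^3w)$, which gives the stated bound.
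\end{proof}

For a fixed $G$, the embedding in (2.) is computable in polynomial time, since the routings of all permutations can be stored. For varying $G$, it is computable in randomised polynomial time once $\mathcal P$, the paths forming $M$ and the flow are supplied, and its congestion can be checked. It is therefore computed by circuits of size polynomial in $N$ and $|V|$.

\section{The Tractable Shapes}\label{sec:dich}

We now turn embeddings into frameworks. A \emph{network} has variables $1,\dots,t$ with values in $\{0,1\}^\beta$, where $\beta\geq 1$, and a set of forbidden pairs $((i,a),(j,a'))$ with $i\neq j$. It is satisfiable if some assignment avoids all forbidden pairs. Its \emph{constraint graph} joins $i$ and $j$ if they occur together in a forbidden pair.

\begin{proposition}\label{prop:encode}
Let $G$ be rooted, and let an embedding of the constraint graph of a network into $(G,U)$ with congestion $d$ be given. In time polynomial in $t$, $2^\beta$ and $|V|$, one can build a tight ABAF of shape $G$ as follows.
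\begin{enumerate}
\item If $U=U_1(G)$, the module size is $O(d\beta)$, and there are sentences $g,e$ for which the following are equivalent: the network is satisfiable; $g$ is credulously accepted, under any one of the four semantics; $e$ is not sceptically accepted under stable semantics.
\item If $U=U_2(G)$, the module size is $O(d\beta+\log t)$, and there is a sentence $e$ that is sceptically accepted under preferred semantics if and only if the network is unsatisfiable.
\end{enumerate}
\end{proposition}
\begin{proof}
A superscript $v$ indicates membership in $M_v$. Each assumption has its own contrary, which lies in the same module.

\emph{Variables.} For each variable $i$ and each $v\in Z_i$, choose an in-neighbour $\pi_i(v)\in Z_i$. On each cycle of the map $\pi_i$, call one vertex an \emph{origin} of $i$. Introduce sentences $x^v_{i,s,z}$ for $v\in Z_i$, $1\leq s\leq\beta$ and $z\in\{0,1\}$. They are assumptions exactly when $v$ is an origin of $i$. The rules are
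\[
x^v_{i,s,z}\gets x^{\pi_i(v)}_{i,s,z}\quad(v\text{ not an origin}),\qquad
\overline{x^v_{i,s,z}}\gets x^{\pi_i(v)}_{i,s,1-z}\quad(v\text{ an origin}).
\]
Iterating $\pi_i$ leads from every vertex to an origin, and from an origin back to itself. So these assumptions form mutually attacking pairs. A \emph{choice} is a set containing one assumption from each pair. Write $[i,a]^v=\{x^v_{i,s,a_s}\mid1\leq s\leq\beta\}$. A choice derives $[i,a]^v$ for exactly one $a$, which we call the value of $i$ at $v$.

\emph{Checks.} A \emph{conflict} is a forbidden pair, or a pair $((i,a),(i,a'))$ with $a\neq a'$. A choice has a \emph{clash} if, for some conflict $((i,a),(j,a'))$, it derives $[i,a]^p\cup[j,a']^{p'}$ with $p$ and $p'$ equal or adjacent in $U$. In a choice without a clash, each variable has a single value, because its channel is connected. These values satisfy the network, because constrained variables have touching channels. Conversely, a satisfying assignment gives a choice without a clash.

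Introduce a sentence $e^v$ for each $v\in V$. For every conflict $((i,a),(j,a'))$, every $p\in Z_i\cap\In[v]$ and every $p'\in Z_j\cap\In[v]$, add the rule
\[
e^v\gets[i,a]^p\cup[j,a']^{p'}.
\]
Add $e^v\gets e^p$ for each arc $p\to v$ of a spanning tree directed towards $v^*$, and put $e=e^{v^*}$.

No further attacks on the pairs will be added. It follows that every preferred extension contains a choice. Indeed, suppose that an admissible set $E$ misses a pair, and add one member of that pair. The new assumption defends itself, and the enlarged set does not attack it. If the enlarged set attacked $E$, then $E$ would have to attack itself. So the enlarged set is admissible.

(1.) Add an assumption $g\in M_{v^*}$ with the rule $\overline g\gets e$. Since $U=U_1(G)$, a choice derives $e$ exactly when it has a clash. The preferred extensions are therefore the choices with a clash, and the choices without a clash extended by $g$. All of them are stable, and the equivalences follow.

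(2.) We do not add $g$. The rules for $e^v$ detect the clashes inside $\In[K]$ for SCCs $K$ with one vertex. For every larger SCC $K$ we add a separate detector, guarded by a self-attacking assumption in the manner of~\cite{DB02}.

Fix $o\in K$ and an in-neighbour $o'\in K\setminus\{o\}$ of $o$. Give the conflicts distinct binary codes of a common length $m=O(\beta+\log t)$. Put assumptions $u^o$ and $y^o_{s,z}$ into $M_o$, for $1\leq s\leq m$ and $z\in\{0,1\}$. Copy them to sentences $u^v$ and $y^v_{s,z}$ at all other $v\in K$, by rules along a spanning tree of $G[K]$ directed away from $o$. For a conflict $\chi=((i,a),(j,a'))$, let $Y^v_\chi$ be the set of $m$ sentences $y^v_{s,z}$ that spells its code. For $v\in K$, add
\[
f_0^v\gets Y_\chi^v\cup[i,a]^p\quad(p\in Z_i\cap\In[v]),\qquad
f_1^v\gets Y_\chi^v\cup[j,a']^{p}\quad(p\in Z_j\cap\In[v]).
\]
Pass $f_0$ and $f_1$ to $o$ by copying rules along a spanning tree of $G[K]$ directed towards $o$. Finally, add
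\[
\overline{y^o_{s,z}}\gets y^{o'}_{s,1-z},\qquad
\overline{y^o_{s,z}}\gets u^{o'},\qquad
\overline{u^o}\gets u^{o'},\qquad
\overline{u^o}\gets f_0^o,f_1^o,\qquad
e^o\gets f_0^o,f_1^o .
\]
No admissible set contains $u^o$. An admissible set containing some $y^o_{s,z}$ must attack $\{u^o\}$, so it derives $f_0^o$ and $f_1^o$, and hence $e$. Being conflict-free, it contains only one code $Y^o_\chi$, so it derives both halves of $\chi$ inside $\In[K]$.

A choice without a clash is admissible and does not derive $e$. By the preceding paragraph it has no admissible proper superset, so it is preferred. Conversely, let $E$ be a preferred extension that does not derive $e$. It contains no detector assumption, so it is a choice. Suppose that it has a clash for a conflict $\chi$ inside $\In[K]$. Then $|K|\geq2$, since otherwise $E$ would derive $e$. The set $E\cup Y^o_\chi$ is conflict-free, and it attacks $u^o$ and the opposite code bits. It is therefore admissible, contradicting the maximality of $E$. So $E$ has no clash.

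\emph{Shape.} Every arc between modules follows an arc of $G$. Inside a module without a loop, all arcs go forward in this order: the contraries of $x$- and $y$-assumptions; the $x$- and $y$-sentences; the $f$-sentences; $e^v$; the contraries of $u^o$ and $g$; the $u$-sentences and $g$. The copying rules follow forests, and no contrary occurs in a body, so the ABAF is tight. Each module has at most $4d\beta$ sentences for the variables, $O(m)$ for a detector, and three others.
\end{proof}

In the remaining statements, $w(G)$ means $\sw(G)$ for a basic task and $\psw(G)$ for sceptical preferred acceptance. We begin with small modules. Here the class of shapes is arbitrary: it need not be decidable or closed under any operation.

\begin{theorem}\label{thm:small}
Assume non-uniform ETH. There is a constant $b_0$ such that the following hold for every class $\mathcal G$ of rooted digraphs and every constant $b\geq b_0$.
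\begin{enumerate}
\item A basic task is solvable in quasi-polynomial time on flat ABAFs with shape $G\in\mathcal G$ and module size $b$ if and only if $\sw(G)\leq(\log|V(G)|)^{O(1)}$ on $\mathcal G$.
\item Sceptical preferred acceptance is solvable in quasi-polynomial time on flat ABAFs with shape $G\in\mathcal G$ and module size $b\log|V(G)|$ if and only if $\psw(G)\leq(\log|V(G)|)^{O(1)}$ on $\mathcal G$.
\end{enumerate}
\end{theorem}
\begin{proof}
If the width is polylogarithmic, apply Observation~\ref{obs:lift} and Corollary~\ref{cor:fpt}.

Conversely, suppose that there is a quasi-polynomial algorithm. Let $G\in\mathcal G$ have $w(G)\geq1$, and put $t=\lfloor w(G)^\varepsilon\rfloor\leq|V(G)|$. Fix the embedding from Theorem~\ref{thm:obstruction}(1). The 3-colourability of a $t$-vertex graph is expressed by a network with $\beta=2$. Proposition~\ref{prop:encode} reduces it to an instance of size $|V(G)|^{O(1)}$, with module size $O(1)$ in the first case and $O(\log t)$ in the second. These bounds determine $b_0$.

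Hard-wiring $G$ and the embedding gives a circuit of size $2^{(\log|V(G)|)^{O(1)}}$ for 3-colourability on $t$ vertices. By non-uniform ETH, $t\leq(\log|V(G)|)^{O(1)}$. The same then holds for $w(G)$.
\end{proof}

The modules in the second part cannot be made constant. With constant modules, the shapes of Example~\ref{ex:path} give ABAFs of bounded treewidth, which are tractable~\cite{PW23}, although $\psw(G)=|V(G)|$.

When modules grow, a single module with a loop can already encode an NP-hard problem. The natural aim is then a running time polynomial in $2^b$, as for a module evaluated on its own.

\begin{theorem}\label{thm:large}
Assume $\mathrm{FPT}\neq\mathrm{W[1]}$. Let $\mathcal G$ be a recursively enumerable class of rooted digraphs. For a basic task or sceptical preferred acceptance, on tight ABAFs with shape $G\in\mathcal G$ and any module size $b$, the following are equivalent.
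\begin{enumerate}
\item The width $w(G)$ is bounded on $\mathcal G$.
\item The task is solvable in time $(2^bn)^{O(1)}$.
\item The task is solvable in time $f(G)\,(2^bn)^{O(1)}$ for some computable $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1.). Decompose $G$ by Proposition~\ref{prop:compute}, lift the decomposition by Observation~\ref{obs:lift}, and apply Theorem~\ref{thm:alg}. This gives (2.), which implies (3.).

Suppose that (3.) holds and that the width is unbounded. We decide whether a graph with $m\geq 2$ vertices has a clique of size $t\geq2$. Enumerate $\mathcal G$ until reaching a $G$ into which the complete graph on $t$ vertices embeds with congestion at most $80$. This condition is decidable, and the search ends by Theorem~\ref{thm:obstruction}(1). Its cost and its result depend only on $t$.

Take $\beta=\lceil\log_2m\rceil$ and, for all $i\neq j$, forbid the pairs of values that do not name adjacent vertices. Proposition~\ref{prop:encode} gives an instance with $b=O(\log m+\log t)$, so that $2^b=(mt)^{O(1)}$. Thus the W[1]-complete clique problem is fixed-parameter tractable, a contradiction.
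\end{proof}

By Example~\ref{ex:path}, the dichotomies for the basic tasks and for sceptical preferred acceptance differ. A chain of mutually dependent modules is tractable for the former and intractable for the latter, in the sense of Theorem~\ref{thm:large}. Small cuts through an SCC therefore do not give sceptical preferred reasoning the benefit that they give stable reasoning.

Finally, Corollary~\ref{cor:fpt} gives running time $2^{O(bw\log^3(bw))}n^{O(1)}$ for $w=w(G)$. The second part of the obstruction theorem shows that this exponent is close to optimal.

\begin{theorem}\label{thm:exponent}
Consider a basic task or sceptical preferred acceptance on tight ABAFs. For a rooted $G$ with $w=w(G)\geq1$ and a module size $b$, put $L=bw/\log^{10}w$.
\begin{enumerate}
\item Under ETH, there is an $\alpha>0$ such that for no fixed $G$ can the task be solved in time $2^{\alpha L}n^{O(1)}$ on all instances of shape $G$.
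\item Under non-uniform ETH, there are $\alpha,b_1>0$ such that the task cannot be solved in time $2^{\alpha L}n^{O(1)}$ on the instances of any sequence of pairs $(G,b)$ with $b\geq b_1\log^6w$ and $L/\log|V(G)|\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:obstruction}(2) and Proposition~\ref{prop:encode} reduce 3-colourability of $N$-vertex graphs of maximum degree four to instances of size $(N|V(G)|)^{O(1)}$. Their module size is at most
\[
c'\,(\log^6w+N\log^{10}w/w+\log N)
\]
for an absolute constant $c'$.

(1.) For fixed $G$, the reduction takes polynomial time, and $L\leq2c'N$ for large $N$. An algorithm with $\alpha<\delta/(2c')$ would contradict ETH.

(2.) Take $N=\lfloor L/(2c')\rfloor$. If $b_1$ is large enough, the module size above is at most $b$. The instances and the circuits computing the reduction have size $2^{o(N)}$. The algorithm would thus give circuits of size $2^{O(\alpha N)+o(N)}$ for arbitrarily large $N$. For small $\alpha$ this contradicts non-uniform ETH.
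\end{proof}

\section{Related Work}\label{sec:related}

Splitting originates in logic programming~\cite{LT94}. It has been developed for abstract argumentation~\cite{Baumann11,BBDW12}, for ABA~\cite{BDW26}, and for collective attacks and supports~\cite{BBBR26}. These works establish that particular cuts preserve extensions. Tractability results are known for treewidth~\cite{DPW12,PW23}, backdoors~\cite{DOS12} and their combination~\cite{DHKSSW22}. Each identifies a sufficient condition, whereas our lower bounds apply to every rooted shape. Shapes do not record the parity of attack cycles, so tractable classes based on parity fall outside our classification.

Our dichotomies are modelled on the undirected theory. Theorem~\ref{thm:large} corresponds to the theorems of Grohe, Schwentick and Segoufin~\cite{GSS01} and Grohe~\cite{Grohe07}. Theorem~\ref{thm:exponent} corresponds to that of Marx~\cite{Marx10}, from whom we also take the use of embeddings with small congestion. Lower bounds over fixed domains, through grid minors and grid-like minors, appear in~\cite{CSH08,KT10}. In our terms, the undirected setting is the case in which every vertex has a loop, so that every connected set is a channel.

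Charging a bag only for the variables that determine it is an established algorithmic idea. It appears for databases with functional dependencies~\cite{Adler08,ANS17}, and it is closely related to causal treewidth for Bayesian networks~\cite{Darwiche20,CD22}. Theorem~\ref{thm:alg} adapts it to cyclic dependencies, foundedness and maximality. Embeddings that respect functional dependencies have recently been used for lower bounds and linear-time dichotomies for conjunctive queries~\cite{FD26}. We are not aware of an earlier published theorem showing that large width of this kind forces an obstruction of constant congestion.

The two layers in Definition~\ref{def:double} resemble the construction used for trek separation in Gaussian graphical models~\cite{STD10}. Here a walk may turn from climbing to descending only at a marked cycle of a maximum packing. This restriction allows Lemmas~\ref{lem:project} and~\ref{lem:transfer} to transfer the bramble theorem of~\cite{MPRS22} to splitting width.

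\section{Conclusion and Future Work}\label{sec:conc}

Every rooted dependency structure either decomposes along cuts that need few guesses, or hosts hard instances with a constant number of sentences per vertex. The two alternatives are polynomially related. Under the stated hypotheses, recursive parametrised splitting therefore covers all shapes that are tractable for credulous reasoning in the senses of Theorems~\ref{thm:small} and~\ref{thm:large}. For sceptical preferred reasoning with modules of at least logarithmic size, the same holds for decompositions that leave SCCs intact.

The exponent $\varepsilon$ given by our proof is very small, and we do not know whether constant modules admit a lower bound as strong as Theorem~\ref{thm:exponent}. We have not classified module size one, or sceptical preferred reasoning with constant modules. Non-flat frameworks are a further open case.

\end{document}
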